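# The Risk of Switched Linear Models with Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how the best achievable risk of a switched linear model decreases when its number $C$ of modes grows beyond that of the system. We assume that the data are bounded, that the output has a conditional density, and that the parameters range over a ball large enough to fit any single data point with a margin. For the loss of order $p$, the risk lies asymptotically between $\kappa C^{-p}$ and $\Gamma(p+2)\kappa C^{-p}$, where $\kappa$ is the value of a convex variational problem. The lower value is exact whenever the regressors are discrete. For regressors with a density, the factor $\Gamma(p+2)$, which is 6 for the squared loss, cannot be improved: there are systems of large order that come arbitrarily close to it, and for which it disappears when the input is rounded, however finely. As a consequence, on $n$ geometrically mixing data points, structural risk minimization with exact empirical minimization and no cap on $C$ selects a number of modes of order $n^{1/(2p+2)}$.

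## I. INTRODUCTION

A switched linear system produces each output with one of several linear subsystems. When the active mode is not observed, a model is usually scored at each data point by the error of its best submodel. Massucci, Lauer and Gilson [1] estimate the number of modes by structural risk minimization (SRM): they add to this error a penalty proportional to $C/\sqrt n$, taken from a generalization bound, and minimize over $C$. Such bounds are developed in [1]–[4].

The outcome also depends on the other term of the criterion, the risk as a function of $C$. On noisy data it keeps decreasing past the true number of modes, because extra submodels fit the noise. How much of the noise can they fit? To our knowledge, this question has not been studied.

For a fixed regressor, the $C$ predictions form a scalar quantizer of the output. The best such quantizer has an error of order $C^{-p}$ with a known constant, and a random one is worse by a factor $\Gamma(p+2)$ [5]–[7]. This theory has been applied to unconstrained multiple predictors [8] and to experts selected by the input [9]. It does not settle the present problem, in which the same $C$ parameter vectors must give a good quantizer for all regressors at once.

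We show that this constraint has two effects. The first is on the density of the predictions, and is measured by a constant $\kappa$. The second is on their local spacing. With discrete regressors, the predictions can be made almost evenly spaced for all regressors simultaneously. With continuous regressors, submodels that cross cannot stay evenly spaced, and for some systems no design does appreciably better than random sampling. The first fact rests on a hypergraph matching theorem of Kahn [10]. The second rests on Bang's plank argument [11], in the volume form given by Bakaev and Polyanskii [12]. A related overlap cost for plank covers is established in [13].

*Paper organization:* Section II states the problem. Section III derives the risk asymptotics, which Section IV applies to model selection. Section V works out an example and Section VI lists open issues.

*Notation:* We write $[m]=\{1,\dots,m\}$ and $s_+=\max(s,0)$. The Euclidean norm is $\|\cdot\|$ and Lebesgue measure is $\mathrm{vol}$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

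## II. GENERAL FRAMEWORK

Consider a switched ARX system
$$y_i=\theta_{q_i}^Tx_i+e_i,$$
where $x_i\in\mathbb R^d$ collects lagged inputs and outputs, $q_i$ is the hidden mode and $e_i$ is noise. Let $Z=(X,Y)$ follow the stationary law of $(x_i,y_i)$.

Fix $p\ge1$ and the ball $\mathcal W=\{w\in\mathbb R^d:\|w\|\le R\}$. For a model $f=(w_1,\dots,w_C)\in\mathcal W^C$, let
$$D_f(x,y)=\min_{j\in[C]}|y-w_j^Tx|,\qquad L(f)=\mathbb E\,D_f(Z)^p,\qquad L^*(C)=\min_{f\in\mathcal W^C}L(f).$$
The following is in force throughout.

**Assumption 1.** The regressor $X$ is bounded and almost surely nonzero, $|Y|\le R_0\|X\|$ almost surely for some $R_0<R$, and $Y$ has a conditional density $h(\cdot|X)$.

This holds for large $R$ if $\|x_i\|$ is bounded above and away from zero, and $e_i$ is bounded, has a density and is independent of $(x_i,q_i)$.

**Problem 1.** Determine the behavior of $L^*(C)$ as $C\to\infty$.

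## III. RISK ASYMPTOTICS

After some preliminaries, Sect. III-B gives general bounds. Sections III-C and III-D treat discrete and continuous regressors, and Sect. III-E shows that the general upper bound is tight.

### A. Preliminaries

**Definition 1.** For a probability measure $\mu$ on $\mathcal W$, let
$$\rho_\mu(x,y)=\liminf_{s\downarrow0}\frac{\mu\{w:|y-w^Tx|\le s\}}{2s},\qquad 
\kappa(\mu)=\frac{\mathbb E\,(2\rho_\mu(Z))^{-p}}{p+1},\qquad \kappa=\inf_\mu\kappa(\mu).$$

For each $x$ and almost every $y$, the lower limit is a limit. It is the density of the absolutely continuous part of the law of $w^Tx$ under $\mu$. Thus $\kappa(\mu)$ is an average of Bennett's integral [5], and it is convex in $\mu$. By Hölder's inequality,
$$\kappa(\mu)\ge\kappa_0:=\frac1{2^p(p+1)}\,\mathbb E\Big(\int h(y|X)^{\frac1{p+1}}dy\Big)^{p+1}>0. \tag{1}$$
Equality holds if and only if, for almost every value $x$ of $X$, the law of $w^Tx$ has a density proportional to $h(\cdot|x)^{1/(p+1)}$. The number $\kappa_0$ is the classical quantization constant, averaged over $X$.

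We work with tail probabilities, through the identities
$$C^pL(f)=\int_0^\infty pt^{p-1}\,\mathbb P\{CD_f(Z)\ge t\}\,dt, \tag{2}$$
$$\kappa(\mu)=\mathbb E\int_0^\infty pt^{p-1}(1-2t\rho_\mu(Z))_+\,dt
=\frac1{\Gamma(p+2)}\,\mathbb E\int_0^\infty pt^{p-1}e^{-2t\rho_\mu(Z)}dt. \tag{3}$$

In [1], predictions are clipped to an interval $[-M,M]$ that contains $Y$. The clipped error lies between $\min(D_f,M-|Y|)$ and $D_f$. For each $t$, clipping therefore lowers the probability in (2) by at most $\mathbb P\{M-|Y|<t/C\}=o(1)$. All our lower bounds come from such probabilities and Fatou's lemma, so the results hold with or without clipping.

**Lemma 1.** Let $A_C\subset\mathbb R^k$ be measurable sets and $v\ge0$ a measurable function. Suppose that, for almost every $z$, the balls $B(z,r)$ satisfy
$$\liminf_{r\downarrow0}\ \liminf_{C\to\infty}\frac{\mathrm{vol}(A_C\cap B(z,r))}{\mathrm{vol}\,B(z,r)}\ge v(z).$$
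Then $\liminf_C\int_{A_C}H\ge\int vH$ for every integrable $H\ge0$.

*Proof:* Take a subsequence that realizes the lower limit and along which the indicators of $A_C$ converge weak-\* in $L^\infty$. By Lebesgue's differentiation theorem, their limit is at least $v$ almost everywhere. ∎

Let $\mu_0$ be the uniform measure on $\mathcal W$. Its one-dimensional marginal density is bounded below on compact subsets of $(-R,R)$. By Assumption 1, there is thus $c_0>0$ such that, almost surely,
$$\mu_0\{w:|Y-w^TX|<s\}\ge c_0s\qquad\text{for }0<s\le2R\|X\|. \tag{4}$$
Larger values of $s$ are irrelevant, since $D_f(Z)<2R\|X\|$.

**Lemma 2.** Suppose that models $f_C$ with at most $C$ modes satisfy, for every $t>0$,
$$\limsup_C\mathbb P\{CD_{f_C}(Z)\ge t\}\le\mathbb E(1-2t\rho_\mu(Z))_+ .$$
Then $\limsup_CC^pL^*(C)\le\kappa(\mu)$.

*Proof:* Add to $f_C$ another $\lceil\varepsilon C\rceil$ submodels drawn independently from $\mu_0$. The tail probabilities do not increase, and by (4) their averages over the draw are at most $e^{-c_0\varepsilon t}$. The reverse Fatou lemma and (3) give $\limsup C^pL^*(C+\lceil\varepsilon C\rceil)\le\kappa(\mu)$. As $L^*$ is nonincreasing, $\limsup C^pL^*(C)\le(1+\varepsilon)^p\kappa(\mu)$ for every $\varepsilon>0$. ∎

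### B. General Bounds

The first result adapts the classical counting and random coding arguments of quantization theory [6], [7].

**Theorem 1.** Under Assumption 1, $0<\kappa<\infty$ and
$$\kappa\le\liminf_{C\to\infty}C^pL^*(C)\le\limsup_{C\to\infty}C^pL^*(C)\le\Gamma(p+2)\,\kappa .$$

*Proof:* Positivity follows from (1) and finiteness from (4).

Take optimal models $f_C$ along a subsequence that realizes the lower limit. We may assume that their empirical measures $\mu_C=\frac1C\sum_j\delta_{w_j}$ converge weakly to some $\mu$. Fix $x$ and $t$. For a compact interval $I$,
$$\mathrm{vol}\{y\in I:CD_{f_C}(x,y)<t\}\le2t\,\mu_C\{w:\mathrm{dist}(w^Tx,I)\le t/C\},$$
and the upper limit of the right side is at most $2t\mu\{w^Tx\in I\}$. Lemma 1 applies with $v=(1-2t\rho_\mu(x,\cdot))_+$ and $H=h(\cdot|x)$. Fatou's lemma in $x$ and $t$, with (2) and (3), gives $\liminf C^pL(f_C)\ge\kappa(\mu)\ge\kappa$.

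For the upper bound, take any $\mu$ and draw $C$ submodels independently from $\mu'=(1-\varepsilon)\mu+\varepsilon\mu_0$. Given $Z$, the event $CD_f(Z)\ge t$ has probability
$$\big(1-\mu'\{w:|Y-w^TX|<t/C\}\big)^C .$$
This is at most $e^{-c_0\varepsilon t}$ and tends almost surely to $e^{-2t\rho_{\mu'}(Z)}$. Hence the mean of $C^pL(f)$ tends to $\Gamma(p+2)\kappa(\mu')$, and $\kappa(\mu')\le(1-\varepsilon)^{-p}\kappa(\mu)$. ∎

### C. Discrete Regressors

Regressors are discrete, for instance, in a switched finite impulse response (FIR) system with a digital input. To reach the lower bound, we need an analogue of a Latin hypercube [14] that is evenly spaced along many more directions than the dimension. It comes from the following form of the Frankl–Rödl–Pippenger theorem.

**Theorem 2** (Kahn [10]). For every $m$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Give nonnegative weights to the edges of a finite hypergraph whose edges have $m$ vertices. Suppose that the edges through any vertex weigh at most $1$ in total, and those through any two vertices at most $\delta$. Then there is a family of disjoint edges whose number is at least $1-\varepsilon$ times the total weight.

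**Lemma 3.** Let $\mu$ be an absolutely continuous probability measure on $\mathcal W$, and let $x_1,\dots,x_m$ be nonzero and pairwise nonparallel. Let $F_i$ be the distribution function of $w^Tx_i$ under $\mu$, and $U_i(w)=F_i(w^Tx_i)$. There are sets $W_C\subset\mathcal W$ of at most $C$ points and numbers $\varepsilon_C\to0$ such that the following holds for every $i$. Up to a set of length $\varepsilon_C$, the interval $[0,1]$ is covered by nonoverlapping intervals whose endpoints lie in $U_i(W_C)$ and whose lengths differ from $1/C$ by at most $\varepsilon_C/C$.

*Proof:* Fix an integer $b\ge3$. Each $U_i$ is uniform on $[0,1]$. For $i\ne l$, the law of $(w^Tx_i,w^Tx_l)$ has a density, so it is absolutely continuous with respect to the product of its marginals. Hence $(U_i,U_l)$ has a density. Discarding the points where one of these densities is large, we find $G\subset\mathcal W$ and $\Lambda<\infty$ such that $\mu(G)\ge1-1/b$ and, for all intervals $I,J$ and all $i\ne l$,
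$$\mu(G\cap\{U_i\in I,\ U_l\in J\})\le\Lambda\,\mathrm{vol}(I)\,\mathrm{vol}(J). \tag{5}$$
Implied constants below depend only on $b$, $m$ and $\Lambda$.

Split $[0,1]$ into $C$ equal cells $I_1,\dots,I_C$, and each cell into $b$ equal subcells. Group consecutive cells into blocks of $b$, the last block being possibly shorter. For each $i$ and each block, draw an independent uniform index in $[b]$, and mark the subcell with that index in every cell of the block. Let $M_i$ be the union of the subcells marked for $i$, and
$$G'=G\cap\{U_i\in M_i\text{ for all }i\}.$$

On the vertex set $[m]\times[C]$, give the edge $\{(1,k_1),\dots,(m,k_m)\}$ the weight
$$Cb^m\,\mu(G'\cap\{U_i\in I_{k_i}\text{ for all }i\}),$$
and delete the edges of weight zero. The expected total weight is $C\mu(G)$. By (5), the weight through any two vertices is $O(1/C)$.

Let $\gamma_v$ be the weight through the vertex $v=(i,k)$. Given $M_i$, its mean is
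$$Cb\,\mu(G\cap\{U_i\in I_k\cap M_i\})\le1 .$$
Changing the index of a block $J$ for some $l\ne i$ changes $\gamma_v$ by at most $Cb^m\mu(G\cap\{U_i\in I_k,U_l\in J\})$. These bounds are $O(1/C)$ by (5), and their sum over $l$ and $J$ is at most $mb^m$. By the Efron–Stein inequality, the conditional variance of $\gamma_v$ is $O(1/C)$. Therefore $\mathbb E\sum_v(\gamma_v-1)_+=O(\sqrt C)$.

Lowering the weights one vertex at a time makes every $\gamma_v$ at most $1$, at a total cost of at most $\sum_v(\gamma_v-1)_+$. For some marking, the remaining weight is at least $(1-1/b)C-O(\sqrt C)$. For large $C$, Theorem 2 then gives at least $(1-2/b)C$ disjoint edges. For each of them, put into $W_C$ one point $w\in G'$ with $U_i(w)\in I_{k_i}$ for all $i$.

For each $i$, at most $2C/b$ cells receive no point. Two consecutive occupied cells of one block contain points whose distance differs from $1/C$ by at most $1/(bC)$. There are at least $C-1-5C/b$ such pairs, and the intervals they define have total length at least $1-7/b$ when $C\ge b$. Finally, let $b\to\infty$ slowly enough with $C$. ∎

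**Theorem 3.** Under Assumption 1, if $X$ takes finitely or countably many values, then
$$\lim_{C\to\infty}C^pL^*(C)=\kappa .$$

*Proof:* We first regularize. Given $\mu$, let $\mu^\eta$ be the law of $(1-\eta)W+\eta V$, where $W\sim\mu$ and $V$ is independent, with a continuous density on $\mathbb R^d$ supported in $\mathcal W$. Translations and dilations act continuously on $L^1$, so $(\rho_\mu-\rho_{\mu^\eta})_+(x,\cdot)\to0$ in $L^1$ as $\eta\to0$, for each $x\neq0$. By (4) and bounded convergence,
$$\limsup_{\eta\to0}\kappa\big((1-\varepsilon)\mu^\eta+\varepsilon\mu_0\big)\le(1-\varepsilon)^{-p}\kappa(\mu).$$
It thus suffices to prove $\limsup C^pL^*(C)\le\kappa(\mu)$ when $\mu$ is absolutely continuous and every $\rho_\mu(x,\cdot)$ is continuous and positive on $(-R\|x\|,R\|x\|)$.

Apply Lemma 3 to the directions of the values of $X$. If there are infinitely many, let $m$ grow slowly with $C$. Let $f_C$ consist of the points of $W_C$.

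Fix a value $x$ of $X$ and pull the intervals of Lemma 3 back by the distribution function of $w^Tx$. Up to a length $o(1)$, the range $|y|\le R_0\|x\|$ is covered by nonoverlapping intervals whose endpoints are predictions of $f_C$. The interval containing $y$ has length $(1+o(1))/(C\rho_\mu(x,y))$, uniformly in $y$. The fraction of it on which $CD_{f_C}\ge t$ is at most $(1-2t\rho_\mu(x,y))_++o(1)$. Approximating $h(\cdot|x)$ in $L^1$ by continuous functions, we get
$$\limsup_C\mathbb P\{CD_{f_C}(Z)\ge t\mid X=x\}\le\int(1-2t\rho_\mu(x,y))_+\,h(y|x)\,dy .$$
Average over $x$ and apply Lemma 2. The lower bound is in Theorem 1. ∎

### D. Continuous Regressors

The data points fitted by one submodel within a given tolerance form a plank, that is, the region between two parallel hyperplanes. The next lemma bounds the volume that planks leave uncovered. It is a local variant of [12, Corollary 4 and Lemma 5], and its proof follows [11], [12].

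**Lemma 4.** Let $\ell_j$ be finitely many affine functions on $\mathbb R^k$ with gradients $a_j\ne0$. For $\delta>0$, put
$$g=\delta\sum_j\frac{|\ell_j|}{\|a_j\|^2},\qquad v_j=\frac{\delta a_j}{\|a_j\|^2},\qquad V=\{z:|\ell_j(z)|\ge\delta\text{ for all }j\}.$$
Call $z$ a *peak for* $b\in\mathbb R^k$ if it maximizes $g(\cdot)-\frac12\|\cdot-b\|^2$ over the closed ball with center $z$ and radius $2\max_j\|v_j\|$. Every such peak lies in $V$ and equals $b+\sum_j\operatorname{sign}(\ell_j(z))v_j$. If $A,U$ are Borel sets and every $b\in A$ has a peak in $U$, then $\mathrm{vol}(U\cap V)\ge\mathrm{vol}(A)$.

*Proof:* For a sign vector $s$, let $g_s=\delta\sum_js_j\ell_j/\|a_j\|^2\le g$. Choose $s$ with $g_s(z)=g(z)$. Then $z$ is a local maximum of $g_s-\frac12\|\cdot-b\|^2$, so $z=b+\sum_js_jv_j$.

At the point $z-2s_jv_j$, bound $g$ below by $g_{s'}$, where $s'$ is $s$ with its $j$th sign flipped. This shows that the objective there, minus its value at $z$, is at least $2\delta(\delta-|\ell_j(z)|)/\|a_j\|^2$. Hence $|\ell_j(z)|\ge\delta$.

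Finally, split $U\cap V$ according to the signs of the $\ell_j$. The set $A$ is covered by one translate of each piece. ∎

For a probability measure $\mu$ on $\mathcal W$, consider the convex function
$$g_\mu(x,y)=\int\frac{|y-w^Tx|}{1+\|w\|^2}\,d\mu(w).$$
By Alexandrov's theorem [15, Ch. 6], it has a second-order expansion at almost every point. Its Hessian there is the density of the absolutely continuous part of its distributional Hessian. Let $\lambda_1,\dots,\lambda_{d+1}\ge0$ be the eigenvalues. The distributional Laplacian of the integrand is $2\,dx\,\delta_{w^Tx}(dy)$, so
$$\lambda_1+\dots+\lambda_{d+1}=2\rho_\mu\quad\text{almost everywhere.} \tag{6}$$
Each submodel contributes curvature only along its own normal. A rank above one thus expresses that submodels cross.

**Theorem 4.** Under Assumption 1, suppose that $X/\|X\|$ has a density on the unit sphere. If the empirical measures $\mu_C$ of models $f_C\in\mathcal W^C$ converge weakly to $\mu$ along a sequence $C\to\infty$, then, along this sequence,
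$$\liminf C^pL(f_C)\ge\mathbb E\int_0^\infty pt^{p-1}\prod_{k=1}^{d+1}\big(1-t\lambda_k(Z)\big)_+\,dt. \tag{7}$$
In particular, $\liminf C^pL^*(C)>\kappa$ unless there is a $\mu$ with $\kappa(\mu)=\kappa$ for which the Hessian of $g_\mu$ at $Z$ almost surely has rank one.

*Proof:* Multiply $Z$ by an independent variable $S$, uniform on $[1,2]$. Then $SZ$ has a density on $\mathbb R^{d+1}$. By homogeneity, the $\lambda_k(Z)$ exist and satisfy (6) almost surely, and replacing $Z$ by $SZ$ multiplies both sides of (7) by $\mathbb ES^p$. By Lemma 1, (2) and Fatou's lemma, it suffices to check, for each $t>0$, the hypothesis of Lemma 1 with
$$A_C=\{CD_{f_C}\ge t\},\qquad v=\prod_k(1-t\lambda_k)_+ .$$
We do so by sliding paraboloids, as in the Alexandrov–Bakelman–Pucci method.

Let $z_0$ be a point of second-order differentiability and $P=I-t\nabla^2g_\mu(z_0)$. We may assume that $P$ is positive definite, since otherwise $v(z_0)=0$. In Lemma 4, take $\ell_j=y-w_j^Tx$ and $\delta=t/C$. Then $\|v_j\|\le t/C$, and $g=tg_{\mu_C}$ converges locally uniformly to $tg_\mu$.

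Fix $\eta\in(0,1)$. For $\|\zeta\|\le(1-\eta)r$, put $b=z_0-t\nabla g_\mu(z_0)+P\zeta$. Uniformly over these $\zeta$ and over $\|\xi\|\le r$,
$$tg_\mu(z_0+\xi)-\tfrac12\|z_0+\xi-b\|^2=c(\zeta)-\tfrac12(\xi-\zeta)^TP(\xi-\zeta)+o(r^2),$$
where $c(\zeta)$ does not depend on $\xi$. Take $r$ small and then $C$ large. Any maximizer of $g-\frac12\|\cdot-b\|^2$ over the closed ball $B(z_0,r)$ then lies within $\eta r/2$ of $z_0+\zeta$. It is at distance at least $\eta r/2>2t/C$ from the boundary, so it is a peak for $b$. Lemma 4 gives
$$\mathrm{vol}(A_C\cap B(z_0,r))\ge(1-\eta)^{d+1}\det(P)\,\mathrm{vol}\,B(z_0,r).$$
Since $\eta$ is arbitrary, this proves (7).

For the last claim, apply (7) to a weakly convergent sequence of optimal models that realizes the lower limit. By (6), the product in (7) is at least $(1-2t\rho_\mu)_+$, strictly so for small $t>0$ if two eigenvalues are positive. Compare with (3), noting that $\rho_\mu(Z)>0$ almost surely when $\kappa(\mu)<\infty$. ∎

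### E. Tightness of the Upper Bound

The cost of crossings can account for the whole gap in Theorem 1. Consider the FIR system with a switching delay
$$y_i=u_{i-q_i}+e_i,\qquad x_i=(u_{i-1},\dots,u_{i-d}), \tag{8}$$
whose parameter vectors $\theta_1,\dots,\theta_d$ form the canonical basis. The sequences $(u_i)$, $(q_i)$, $(e_i)$ are independent and each is i.i.d., with $q_i$ uniform on $[d]$ and $e_i$ uniform on $[-\sigma,\sigma]$.

**Theorem 5.** Let $R>1$ and $\varepsilon\in(0,1)$. There are an order $d$, a noise level $\sigma$ and an input density for which (8) satisfies Assumption 1 and, for some $\bar\kappa>\kappa$,
$$\liminf_{C\to\infty}C^pL^*(C)\ge(\Gamma(p+2)-\varepsilon)\,\bar\kappa .$$
If the same system is driven by this input rounded to a uniform grid, then $\lim_CC^pL^*(C)\le\bar\kappa$ for every sufficiently small grid step.

*Proof:* **Construction.** Let $N$ be large and $d=N^5$. Let $\mathcal A\subset(2,3)$ consist of $N$ algebraically independent numbers, called levels, and let $A$ be uniform on $\mathcal A^d$. We claim that
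$$\mathbb P\{w^TA\in\mathcal A\}\le2/N\qquad\text{for }w\notin\{\theta_1,\dots,\theta_d\}. \tag{9}$$
If $w\in\{0,1\}^d$, then $w^TA$ is zero or exceeds $4$. Otherwise, take a coordinate $w_l\notin\{0,1\}$ and fix all entries of $A$ but the $l$th. Suppose that the resulting affine map sends distinct levels $a,b,c$ to levels $a',b',c'$, which are then distinct. We have
$$(a-b)(a'-c')=(a-c)(a'-b'),$$
and this must be a polynomial identity in the levels. By unique factorization, $(a-b,a-c)=\pm(a'-b',a'-c')$. The plus sign gives $w_l=1$ and the minus sign gives $b'=a=c'$. Both are impossible, which proves (9).

Fix $\eta\in(0,N^{-6}]$ smaller than one tenth of the least distance between levels. Say that $w\in\mathcal W$ is *near* $l$ if $\|w-\theta_l\|_1<\eta$, and *far* if it is near no $l$. The far vectors form a compact set and $A$ takes finitely many values. So (9) provides $\zeta>0$ such that
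$$\mathbb P\{\mathrm{dist}(w^TA,\mathcal A)\le\zeta\}\le2/N\qquad\text{for all far }w. \tag{10}$$
Choose $\tau\in(0,\eta]$ so small that $(R\sqrt d+2)\tau\le\zeta$, $1+\tau\le R$ and $\mathcal U:=\mathcal A+[-\tau,\tau]\subset(2,3)$. Let the input be uniform on $\mathcal U$ and let $\sigma=\tau/N$. Assumption 1 holds with $R_0=1$. From now on, $A$ is the vector of levels of $X$.

**Upper bound.** Let $\mu$ be the law of $(1+s)\theta_l$, with $l$ uniform on $[d]$ and $s$ independent and uniform on $[-\sigma,\sigma]$. Almost surely,
$$T:=2N\tau\rho_\mu(Z)=\frac1d\sum_{l=1}^d\frac{N^2}{X_l}\,\mathbf 1\{|Y-X_l|\le\sigma X_l\}. \tag{11}$$
The term of the active mode $q$ gives $T\ge1/(3N^3)$. Given $(q,Y)$, the other summands are i.i.d. in $[0,N^2/2]$, with mean
$$m(Y)=\int_{\mathcal U}\frac{\mathbf 1\{|Y-u|\le\sigma u\}}{2\sigma u}\,du .$$
Integrating over $|u-X_q|\le\sigma$ only shows that $m(Y)\ge1/6$. With probability $1-5/N$, the point $X_q$ is at distance at least $5\sigma$ from the boundary of $\mathcal U$, and then $m(Y)=\frac1{2\sigma}\log\frac{1+\sigma}{1-\sigma}\ge1$. For $0<s<1/6$, Hoeffding's inequality yields
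$$\mathbb ET^{-p}\le\Big(\frac d{d-1}\Big)^p\Big[(1-s)^{-p}+\frac5N\Big(\frac16-s\Big)^{-p}\Big]+(3N^3)^pe^{-4Ns^2}.$$
Put $\bar\kappa=(1+1/N)\kappa(\mu)>\kappa$. Taking $s=N^{-1/4}$, we find that, as $N\to\infty$,
$$\bar\kappa\le(1+o(1))\frac{(N\tau)^p}{p+1}. \tag{12}$$

For a finely rounded input, Assumption 1, formula (11) and the bound $T\ge1/(3N^3)$ remain valid. The right side of (11) is continuous at almost every $Z$. By bounded convergence, $\kappa(\mu)$ tends to its unrounded value as the step tends to zero. Theorem 3 then gives the second statement.

**Lower bound.** Let $Y'$ be uniform on $\mathcal U$ and independent of $X$. We have
$$h(y|X)=\frac1{2\sigma d}\sum_l\mathbf 1\{|y-X_l|\le\sigma\}.$$
Consider the points $y\in\mathcal U$ at distance at least $\sigma$ from its boundary, which make up a fraction $1-1/N$ of $\mathcal U$. At these points, $2N\tau\,h(y|X)$ has mean $1$ and variance at most $N^2/d$. Hence the laws of $(X,Y)$ and $(X,Y')$ are within total variation distance $1/N+N/\sqrt d\le2/N$.

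Fix $t>0$, $C\ge tN$ and any $f\in\mathcal W^C$. Put $\delta=tN\tau/C\le\tau$, and say that $w$ *fits* if $|Y'-w^TX|<\delta$. Given $X$, this has probability at most $t/C$, and it requires $\mathrm{dist}(w^TA,\mathcal A)\le\zeta$. By (10), the probability that some far submodel fits is at most $2t/N$.

Let $S$ be the set of indices $l$ such that $X_l$ has the same level as $Y'$. It contains each $l$ independently with probability $1/N$. A submodel near $l\notin S$ cannot fit, since its error is at least $10\eta-2\tau-3\eta>\delta$.

Condition on $Y'$, $A$ and $(X_l)_{l\notin S}$. Then $(X_l)_{l\in S}$ is uniform on a cube $U$ of side $2\tau$. Apply Lemma 4 in $\mathbb R^S$ to the functions $\ell_j=w_j^TX-Y'$ of the submodels that are near some $l\in S$. If $w_j$ is near $l$, the $k$th coordinate of $v_j$ is at most $\delta(\mathbf 1\{k=l\}+4\eta)$ in absolute value.

Let $C_k$ be the number of submodels near $k$. Every $b$ has a peak, namely a global maximizer, and this peak differs from $b$ by at most $\delta(C_k+4\eta C)$ in coordinate $k$. So every $b$ in the box obtained by shrinking $U$ by these amounts has a peak in $U$. The conditional probability that no near submodel fits is therefore at least
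$$\prod_{k\in S}\big(1-tN(C_k/C+4\eta)\big)_+ .$$
This bound is trivially valid if no submodel is near an index of $S$.

Its average over $S$ is $\prod_{k=1}^d(1-s_k)$, where $s_k=\min\{1/N,\ t(C_k/C+4\eta)\}$. Now $\sum_ks_k\le t(1+4/N)$ and $1-s_k\ge e^{-s_kN/(N-1)}$. Altogether,
$$\mathbb P\{CD_f(Z)\ge tN\tau\}\ge\exp\Big(-t\,\frac{N+4}{N-1}\Big)-\frac{2t+2}N .$$
Insert the positive part of the right side into (2) and let $C\to\infty$. This gives
$$\liminf_CC^pL^*(C)\ge(\Gamma(p+1)-o(1))(N\tau)^p,$$
where $o(1)$ refers to $N\to\infty$. Together with (12), this proves the first statement for large $N$. ∎

## IV. MODEL SELECTION

Let $\hat L^*(C)$ be the minimum over $\mathcal W^C$ of the empirical risk $\hat L(f)=\frac1n\sum_{i\le n}D_f(Z_i)^p$. With exact minimization and no cap on $C$, the method of [1] returns
$$\hat C\in\operatorname*{argmin}_{C\ge1}\ \hat L^*(C)+\alpha_n(C)\frac C{\sqrt n}.$$
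For a fixed block length $a$ and the fixed radius $R$, the coefficient $\alpha_n$ of [1] does not depend on $C$. For mixing data, it tends to $2p(2M)^{p-1}R\sqrt{2a\,\mathbb E\|X\|^2}$. When the radius is chosen from a fixed finite grid of positive values, the coefficient changes only by bounded factors.

**Theorem 6.** Let $(Z_i)$ be stationary and $\beta$-mixing with geometrically decreasing coefficients, and let Assumption 1 hold. Suppose that, with probability tending to one, $\alpha_n(C)\asymp1$ uniformly in $C$. Then, with probability tending to one,
$$\hat C\asymp n^{1/(2p+2)}.$$
If moreover $X$ is discrete and $\alpha_n(C)=\alpha_n\to\alpha>0$ in probability, then
$$\hat C\,n^{-1/(2p+2)}\to(p\kappa/\alpha)^{1/(p+1)}\quad\text{in probability.}$$

*Proof:* Split the indices into residue classes modulo $b=\lceil\log^2n\rceil$. A class with $k$ elements is within total variation distance $k\beta(b)$ of an i.i.d. sample [16], and $n\beta(b)\to0$.

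For the metric $\max_j\|w_j-w_j'\|$, the set $\mathcal W^C$ has a $1/n$-net with at most $(1+2Rn)^{dC}$ elements. The loss is bounded and Lipschitz for this metric, uniformly in $C$. Apply Hoeffding's inequality with a union bound over the classes, the nets and $C$. For some constant $c$, with probability tending to one,
$$|\hat L^*(C)-L^*(C)|\le c\sqrt{C\log^3n/n}\qquad\text{for all }C\ge1 .$$
The right side is $o(C^{-p}+C/\sqrt n)$ uniformly in $C$, as one sees by separating $C\le\log^4n$ from $C>\log^4n$.

Since $Y$ has a conditional density, $L^*(C)>0$ for all $C$, and Theorem 1 gives $L^*(C)\asymp C^{-p}$. Write $C=sn^{1/(2p+2)}$. The criterion multiplied by $n^{p/(2p+2)}$ is then of order $s^{-p}+s$, uniformly in $C$. Its minimizers thus have $s\asymp1$.

In the discrete case, Theorem 3 shows that the rescaled criterion tends to $\kappa s^{-p}+\alpha s$, uniformly on compact subsets of $(0,\infty)$. The unique minimizer of this function is $(p\kappa/\alpha)^{1/(p+1)}$. ∎

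Under these assumptions, SRM is therefore not consistent for the number of modes. The growth is slow, of order $n^{1/4}$ for $p=1$ and $n^{1/6}$ for $p=2$. It leaves room for correct selection at a given sample size, as observed in [1].

## V. EXAMPLE

The difference between discrete and continuous regressors already appears in dimension two. Take a single mode $y_i=\theta^Tx_i+e_i$, with independent noise uniform on $[-\sigma,\sigma]$. Let $x_i=(u_{i-1},u_{i-2})$ and $u_i=\cos\psi_i$, where $\psi_i=\psi_0+\omega i$ and $0<\omega<\pi$. Then
$$x_i=K\begin{pmatrix}\cos\psi_i\\ \sin\psi_i\end{pmatrix},\qquad K=\begin{pmatrix}\cos\omega&\sin\omega\\ \cos2\omega&\sin2\omega\end{pmatrix}.$$
Give the phase its limiting distribution along the trajectory. This is uniform on a finite set if $\omega/\pi$ is rational, and uniform on the circle otherwise. Assumption 1 holds for $R>\|\theta\|+\sigma\|K^{-1}\|$.

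**Corollary 1.** For such $R$, if $\omega/\pi$ is rational, then $C^pL^*(C)\to\sigma^p/(p+1)$. If $\omega/\pi$ is irrational, then $\liminf C^pL^*(C)>\sigma^p/(p+1)$.

*Proof:* Here $\kappa_0=\sigma^p/(p+1)$. Let $V$ consist of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, its projection on any unit vector is uniform on $[-1,1]$. The law of $\theta+\sigma K^{-T}V$ thus gives equality in (1), so $\kappa=\kappa_0$ for every $\omega$. Theorem 3 settles the rational case.

In the irrational case, let $\mu$ be any measure with $\kappa(\mu)=\kappa_0$. Put $\xi=K^{-1}x$ and $r=y-\theta^Tx$. By the equality case of (1), homogeneity and continuity,
$$\varphi(x,y):=\int|y-w^Tx|\,d\mu(w)=\frac{r^2+\sigma^2\|\xi\|^2}{2\sigma\|\xi\|}\qquad\text{for }|r|<\sigma\|\xi\|.$$
At $\|\xi\|=1$, restrict the Hessian of $\varphi$ to the plane spanned by the $r$ direction and the tangent to the circle. It is diagonal with entries $1/\sigma$ and $(\sigma^2-r^2)/(2\sigma)$, so it has rank two. Since $(1+R^2)g_\mu-\varphi$ is convex, the Hessian of $g_\mu$ at $Z$ almost surely has rank at least two. Theorem 4 gives the strict inequality. ∎

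## VI. CONCLUSIONS

Under Assumption 1, the optimal risk of a switched linear model lies asymptotically between $\kappa C^{-p}$ and $\Gamma(p+2)\kappa C^{-p}$, and neither factor can be improved over this class of systems. The asymptotic constant is not continuous in the input law: rounding the input can divide it by nearly 2 for the absolute loss and nearly 6 for the squared loss.

Several questions remain open. For continuous regressors, we have not proved that $C^pL^*(C)$ converges, and its asymptotic value is unknown even in the example of Section V. The systems of Theorem 5 have growing order, so the largest possible factor in a fixed dimension $d\ge2$ is undetermined. Finally, the proof of Theorem 3 gives no useful estimate of how many modes are needed before a discrete input begins to help.

## REFERENCES

[1] L. Massucci, F. Lauer, and M. Gilson, "Structural risk minimization for switched system identification," *Proc. 59th IEEE Conference on Decision and Control*, 2020.

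[2] L. Massucci, F. Lauer, and M. Gilson, "A statistical learning perspective on switched linear system identification," *Automatica*, vol. 145, 110532, 2022.

[3] F. Lauer, "Error bounds for piecewise smooth and switching regression," arXiv:1707.07938, 2017.

[4] A. Metakalard, F. Lauer, K. Colin, and M. Gilson, "Uniform error bounds for quantized dynamical models," arXiv:2602.15586, 2026.

[5] W. R. Bennett, "Spectra of quantized signals," *Bell System Technical Journal*, vol. 27, 1948.

[6] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Transactions on Information Theory*, vol. 28, 1982.

[7] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[8] V. Letzelter et al., "Winner-takes-all learners are geometry-aware conditional density estimators," arXiv:2406.04706, 2024.

[9] Y. Dar, "Mixture of many zero-compute experts: A high-rate quantization theory perspective," arXiv:2510.03151, 2025.

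[10] J. Kahn, "A linear programming perspective on the Frankl–Rödl–Pippenger theorem," *Random Structures & Algorithms*, vol. 8, 1996.

[11] T. Bang, "A solution of the 'plank problem'," *Proceedings of the American Mathematical Society*, vol. 2, 1951.

[12] E. Bakaev and A. Polyanskii, "Optimal partial plank coverings," arXiv:2607.27483, 2026.

[13] E. Bakaev and A. Yehudayoff, "Volume stability of plank covers," arXiv:2609.30409, 2026.

[14] M. D. McKay, R. J. Beckman, and W. J. Conover, "A comparison of three methods for selecting values of input variables in the analysis of output from a computer code," *Technometrics*, vol. 21, 1979.

[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[16] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Annals of Probability*, vol. 22, 1994.
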